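\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\begin{center}
{\bf PROJECTION COMPLEXITY OF APPROXIMATE STATIONARY SOLUTIONS\\ AND THE MODULUS OF CONVEXITY OF THE DUAL NORM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

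{\small\noindent{\bf Abstract.}
We study how many projections onto a closed, possibly nonconvex set $X$ are needed to find an $\eps$-approximate stationary solution of the problem of minimizing $\varphi(x)$ subject to $F(x)\in X$. The starting point is feasible, no constraint qualification is assumed, and the dimension is unrestricted. The functions are known: $\varphi$ is semi-differentiable, bounded below and has the descent property, and $F$ has a Lipschitz derivative. The set $X$ is accessible only through projections in the norm that defines the distance penalty. This norm is the $\ell_\alpha$-sum, $1\le\alpha<\infty$, of copies of an arbitrary finite-dimensional normed space. We prove that the worst-case complexity is finite for every $\eps$ exactly when the norm is Fr\'echet smooth. If, in addition, the modulus of convexity $\delta$ of the dual norm is doubling, the complexity is $\Theta(1/\delta(\eps^3))$, and it is $\Theta(1/\delta(\eps^2))$ when $F$ is also Lipschitz. The lower bounds hold for randomized algorithms, quadratic objectives and finite unions of polyhedra. The upper bounds are attained by Mohammadi's subderivative method. In the Euclidean norm, the rate of that method over this problem class is therefore $\Theta(\eps^{-6})$ rather than $O(\eps^{-2})$, and no algorithm in the model has a better order. For the $\ell_\alpha$ norm with $1<\alpha\le2$ the exponent is $3\alpha/(\alpha-1)$. Among smooth norms arbitrarily close to the Euclidean one, the complexity can exceed any prescribed rate.

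\medskip\noindent{\bf Key words.} distance penalty, stationary solutions, oracle complexity, metric projection, modulus of convexity}

\section{Introduction}
A distance penalty handles the constrained problem
\begin{equation}\label{conso}
\text{minimize}\;\;\varphi(x)\quad\text{subject to}\;\;F(x)\in X
\end{equation}
through one operation on $X$: finding nearest points. Mohammadi \cite{M} developed this approach for geometrically derivable sets, which need not be Clarke regular. He introduced approximate stationary solutions that may be slightly infeasible, and proposed to compute them by running a descent scheme, the subderivative method, from a feasible point on
\begin{equation}\label{pen}
\Phi(x):=\varphi(x)+\rho\,\dist^2(F(x);X),\qquad \rho\asymp\eps^{-2}.
\end{equation}
For the Euclidean distance, \cite[Theorem~4.8]{M} states that $O(\eps^{-2})$ iterations suffice. The calculus behind the method is established in \cite[Theorem~2.12]{M} for every Fr\'echet smooth norm, and separable, $\ell_1$ and $\ell_\alpha$ penalties are discussed in \cite[Corollary~2.10, Remarks~2.11 and 2.13]{M}. This leaves two questions. To which norms does a dimension-free complexity bound extend? And what is the best bound for a given norm?

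We consider the norms
\begin{equation}\label{norm}
\|(z_1,\dots,z_m)\|=\Big(\sum_{i=1}^m\|z_i\|_E^\alpha\Big)^{1/\alpha},\qquad 1\le\alpha<\infty,
\end{equation}
where $E$ is any fixed finite-dimensional normed space and $m$ is unrestricted. Let $\delta$ be the modulus of convexity of the dual norm, taken uniformly in $m$. Let $N_3(\eps)$ be the number of projections that the best randomized algorithm needs in the worst case, when $\varphi$ and $F$ are known and satisfy assumptions (A1)--(A3) below. These assumptions are a normalized version of the setting of \cite[Theorem~4.8]{M}. Let $N_2(\eps)$ be the same number when $F$ is also $1$-Lipschitz. Our main result, Theorem~\ref{main}, shows that these numbers are infinite for small $\eps$ unless the norms \eqref{norm} are Fr\'echet smooth, in which case they are finite. If the norms are smooth and $\delta$ is doubling, then
\begin{equation}\label{rate}
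N_r(\eps)\asymp\frac1{\delta(\eps^r)}\qquad(r=2,3),
\end{equation}
and the subderivative method attains this order. Without doubling, our lower bound loses a power of $\log N_r(\eps)$ inside the modulus. For the $\ell_\alpha$ norms we obtain the following orders.
\[
\begin{array}{l|ccc}
 &\alpha=1&1<\alpha\le2&2\le\alpha<\infty\\\hline
\nabla F\text{ Lipschitz}&\infty&\eps^{-3\alpha/(\alpha-1)}&\eps^{-6}\\
F\text{ and }\nabla F\text{ Lipschitz}&\infty&\eps^{-2\alpha/(\alpha-1)}&\eps^{-4}
\end{array}
\]
In particular, the rate $O(\eps^{-2})$ cannot hold with a constant that depends only on the bounds in (A1)--(A3). The proof of \cite[Theorem~4.8]{M} does not track how the descent constant of \eqref{pen} depends on $\rho$ and on the size of $\nabla F$ along the iterates.

The closest lower bound that we know is due to Hamaguchi, Marumo and Takeda \cite{HMT}. They show that deterministic algorithms need $\Omega(\eps^{-2})$ Euclidean projections onto a convex set, even for a known quadratic objective, and this is tight when $F$ is the identity. Like them, we reveal the objective and hide the set. Liu, Lin and Xu \cite{LLX} give lower bounds for first-order methods under affine constraints. Lin, Ma and Xu \cite{LMX} give an upper bound $\widetilde O(\eps^{-4})$ for a quadratic penalty method with a feasible start, for explicit smooth constraints on a compact domain. Hardness results for nonsmooth objectives with local oracles appear in \cite{KS,K}, and the effect of the norm on smooth convex minimization is studied in \cite{GN}. We know of no earlier lower bound for stationarity that reflects the norm in which the projections are taken.

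The main difficulty is that a projection solves a global problem and so may reveal distant parts of $X$. We construct sets for which an exchange argument shows that every projection, from any query point, barely changes the coordinates that carry hidden information. The device of revealing one hidden coordinate per round is standard; see \cite{Nem,CDHS}.

Section~\ref{sec2} fixes the model and collects the facts about norms. Section~\ref{sec3} constructs the hard constraint sets. Section~\ref{sec4} proves the lower and upper bounds and applies them to particular norms.

\section{Preliminaries on norms, stationarity and oracles}\label{sec2}
Fix a finite-dimensional real normed space $E\ne\{0\}$ and $\alpha\in[1,\infty)$, and let $Y_m$ be $E^m$ with the norm \eqref{norm}. Dual and operator norms are also denoted by $\|\cdot\|$. The decision space $\R^d$ always carries the Euclidean norm $|\cdot|$. For a nonempty closed set $X\subset Y_m$, the distance $\dist(q;X)$ and the set $\proj_X(q)$ of nearest points refer to \eqref{norm}.

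We follow \cite{rw} for the tangent cone $T_X(y)$ and the subderivative
\[
\dd\varphi(x)(w):=\liminf_{t\downarrow0,\;w'\to w}\frac{\varphi(x+tw')-\varphi(x)}t .
\]
The function $\varphi$ is semi-differentiable if this is always a finite limit. A set is geometrically derivable if each of its tangent vectors is the right derivative of a curve in the set. Finite unions of convex polyhedra have this property.

\begin{Definition}[\bf modulus of convexity of the dual norm]
For $\eta\in(0,1]$ put
\[
\delta(\eta):=\inf\big\{1-\|f\|\;\big|\;m\in\N,\ f,g\in Y_m^*,\ \|f\pm g\|\le1,\ \|g\|=\eta\big\},
\]
and put $\delta(\eta):=1$ for $\eta>1$. We call $\delta$ \emph{doubling} if there is $D$ with $\delta(2\eta)\le D\delta(\eta)$ for all $\eta>0$. We speak of the \emph{smooth case} if $\alpha>1$ and the norm of $E$ is Fr\'echet differentiable away from the origin.
\end{Definition}

For positive $\delta$, the doubling inequality only needs to be checked near $0$.

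\begin{Lemma}[\bf classical properties of the modulus]\label{mod}
The following assertions hold.
\begin{itemize}
\item[(1)] $\delta$ is nondecreasing, and $\delta(\eta)/\eta$ is nondecreasing on $(0,1]$.
\item[(2)] $\delta(\eta)\le\eta^2$ for all $\eta>0$.
\item[(3)] In the smooth case, $\delta$ is positive and every $Y_m$ is Fr\'echet smooth. Otherwise $Y_2$ is not smooth and $\delta$ vanishes near $0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Take a pair $f,g$ as in the definition, write $f=\|f\|e$ with $\|e\|=1$, and let $0<t\le1$. The pair $tf+(1-t)e,\ tg$ shows that $\delta(t\eta)\le t\delta(\eta)$, which gives (1). Assertion (2) follows from Nordlander's inequality $\delta(\eta)\le1-\sqrt{1-\eta^2}$ on $(0,1]$; see \cite{Nor}.

In the smooth case $E^*$ is strictly convex, hence uniformly convex. By Day's theorem \cite{Day}, an $\ell_\beta$-sum of copies of a uniformly convex space is uniformly convex for $1<\beta<\infty$. Thus $\delta$ is positive and every $Y_m$ is smooth. Otherwise some unit vector of $Y_2$ has two distinct norming functionals $f\pm g$. Then $\|f\|=1$, so $\delta(\|g\|)=0$.
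\end{proof}

The next lemma replaces the descent property of the squared Euclidean norm. It is a form of the classical duality between convexity and smoothness \cite[Section~1.e]{LT}, and we prove it in the form that we need.

\begin{Lemma}[\bf upper estimate for the squared norm]\label{sq}
In the smooth case, let $Q:=\|\cdot\|^2$ on $Y_m$ and $\eta\in(0,1]$. If $\|z\|\le1$ and $\|h\|\le\delta(\eta)/(2\eta)$, then
\[
Q(z+h)\le Q(z)+\nabla Q(z)h+13\eta\|h\|.
\]
\end{Lemma}
\begin{proof}
Note that $\|h\|\le\eta/2$. By convexity, it suffices to bound
$\Delta(z,h):=Q(z+h)+Q(z-h)-2Q(z)$ by $13\eta\|h\|$.

We first do so for every $z$ with $1/2\le\|z\|\le3$. Let $f\pm g$ be unit functionals norming $z\pm h$. Then
\[
\tfrac12\big(\|z+h\|+\|z-h\|\big)-\|z\|=f(z)+g(h)-\|z\|\le\|g\|\|h\|-(1-\|f\|)\|z\|.
\]
The right side is at most $\eta\|h\|$ if $\|g\|\le\eta$. Otherwise it is at most $0$, because $1-\|f\|\ge\delta(\|g\|)\ge\|g\|\delta(\eta)/\eta$. With $b_\pm:=\|z\pm h\|-\|z\|$ we obtain
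\[
\Delta(z,h)=2\|z\|(b_++b_-)+b_+^2+b_-^2\le12\eta\|h\|+2\|h\|^2\le13\eta\|h\|.
\]

If $\|z\|\le4\|h\|$, then $\Delta(z,h)\le4\|z\|\|h\|+2\|h\|^2\le9\eta\|h\|$. Finally, if $4\|h\|<\|z\|\le1$, put $M:=\lceil1/\|z\|\rceil$. The points $Mz+lh$ with $|l|<M$ have norms in $[1/2,3]$, so
\[
M^2\Delta(z,h)=\Delta(Mz,Mh)=\sum_{|l|<M}(M-|l|)\,\Delta(Mz+lh,h)\le13M^2\eta\|h\|.\qedhere
\]
\end{proof}

\subsection{Problem classes and algorithms}
Let $\cP_3$ be the class of problems \eqref{conso}, in all dimensions $d$ and $m$, that come with a point $x_0\in\R^d$ and satisfy the following assumptions.
\begin{itemize}
\item[\bf(A1)] $X\subset Y_m$ is closed and geometrically derivable, and $F(x_0)\in X$.
\item[\bf(A2)] $\varphi:\R^d\to\R$ is semi-differentiable, $\varphi(x_0)-\inf\varphi\le1$, and $\varphi$ has the descent property
\[
\varphi(x+w)\le\varphi(x)+\dd\varphi(x)(w)+\tfrac12|w|^2\quad\text{for all }x,w.
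\]
\item[\bf(A3)] $F:\R^d\to Y_m$ is differentiable, $\nabla F$ is $1$-Lipschitz, and $\|\nabla F(x_0)\|\le1$.
\end{itemize}
Let $\cP_2$ be the subclass in which $\|\nabla F(x)\|\le1$ for all $x$. The subscripts are the powers of $\eps$ in \eqref{rate}.

\begin{Definition}[\bf approximate stationary solutions]\label{stat}
Let $p:=\dist(\cdot\,;X)$. A point $x$ is \emph{$\eps$-stationary} if $p(F(x))\le\eps$ and there is $\rho\ge0$ such that
\[
\dd\varphi(x)(w)+\rho\,\dd p(F(x))(\nabla F(x)w)\ge-\eps|w|\quad\text{for all }w.
\]
It is \emph{weakly $\eps$-stationary} if there is $y\in X$ with $\|F(x)-y\|\le\eps$ such that
\[
\dd\varphi(x)(w)\ge-\eps|w|\quad\text{whenever }\nabla F(x)w\in T_X(y).
\]
\end{Definition}

\begin{Remark}[\bf comments on Definition \ref{stat}]\label{weak}
The first notion is \cite[Definition~4.1]{M}, with the distance taken in the norm \eqref{norm}. Such points exist for every problem in $\cP_3$ and every norm, by Ekeland's principle applied to $\varphi+\eps^{-1}p\circ F$ from $x_0$.

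The first notion implies the second. Indeed, take $y\in\proj_X(F(x))$ and $v\in T_X(y)$. Then $y+t_kv_k\in X$ for some $t_k\downarrow0$ and $v_k\to v$. Hence $p(F(x)+t_kv_k)\le p(F(x))$, and so $\dd p(F(x))(v)\le0$.

We prove the upper bound for the first notion and the lower bound for the second. The lower bound thus does not depend on how the multiplier is tied to the penalty.
\end{Remark}

\begin{Definition}[\bf projection complexity]
Given $q\in Y_m$, the \emph{projection oracle} returns the germ at $q$ of the set-valued mapping $\proj_X$, together with the germ of $X$ at each point of $\proj_X(q)$. An algorithm knows $\eps,d,m,\varphi,F,x_0$, may use randomness and unlimited computation, and learns about $X$ only from this oracle. It has \emph{width} $B$ if it submits at most $B$ points in each round.

For $r\in\{2,3\}$, let $N_r(\eps)$ be the least $N$ such that some algorithm of width $1$ with at most $N$ rounds outputs an $\eps$-stationary point with probability at least $1/2$ on every problem in $\cP_r$. If there is no such $N$, put $N_r(\eps):=\infty$.
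\end{Definition}

This oracle determines all nearest points, the tangent and normal cones there, and all generalized derivatives at $q$ of every power of the distance. Our upper bound uses only the set $\proj_X(q)$.

\section{Constraint sets that projections reveal slowly}\label{sec3}
Throughout this section we fix $\kappa>0$ and put
\[
\lambda_k:=\frac1{2k^2},\qquad \eta_k:=4\kappa\lambda_k^{-4}=64\kappa k^8\qquad(k\in\N).
\]
We shall use that $\sum_k\lambda_k<5/6$ and $3\sum_k\lambda_k^2<1$.

\begin{Definition}[\bf admissible lengths]\label{adm}
A positive integer $T$ is \emph{$\kappa$-admissible} if one of the following holds:
\begin{itemize}
\item[(a)] $T=2^K-1$ and $9\sum_{k=1}^K2^{K-k}\delta(\eta_k)<1$;
\item[(b)] $3\cdot2^T\delta(\eta_1)<1$. In this case we put $K:=1$.
\end{itemize}
\end{Definition}

Fix such a $T$ and one of the conditions that it satisfies. Then $\eta_k\le1$ for $k\le K$, and so $\kappa<1$. Choose numbers $\delta_k>\delta(\eta_k)$, $k\le K$, such that the condition still holds with $\delta_k$ in place of $\delta(\eta_k)$.

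We use a rooted tree with $T$ nodes, in which each node $j$ has a level $k(j)\le K$. In case (a) it is the complete binary tree, with leaves of level $1$ and root of level $K$. In case (b) it is a path rooted at one end, and all its nodes have level $1$. Number the nodes $1,\dots,T$ in post-order, so that the subtree of $j$ is an interval $\{j^-,\dots,j\}$. Put
\[
\theta_j:=\lambda_{k(j)}\in(0,\tfrac12],\qquad\gamma_j:=3\delta_{k(j)}\in(0,1],
\]
and define recursively
\[
\tau_1:=0,\qquad\beta_j:=\tau_{j^-},\qquad
\tau_{j+1}:=\tau_j+\frac{\theta_j}{1-\theta_j}(\tau_j-\beta_j+\gamma_j).
\]
For $a\in\R^T_+$ let
\[
U_j(a):=\beta_j-\gamma_j+a_j,\qquad V_j(a):=\tau_j+\theta_ja_j,
\]
\begin{equation}\label{psi}
\psi_j:=\max\Big\{U_j,\ \min\big\{V_j,\ \min_{i\text{ child of }j}\psi_i\big\}\Big\},\qquad\psi:=\psi_T,
\end{equation}
where an empty minimum is $+\infty$. As $a_j$ grows, the steep function $U_j$ overtakes $V_j$ at height $\tau_{j+1}$. From then on, the descendants of $j$ no longer matter. This is why $\psi$ can always be increased by moving only a few coordinates on each level.

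\begin{Lemma}[\bf properties of the tree function]\label{tree}
The following assertions hold on $\R^T_+$.
\begin{itemize}
\item[(1)] $\psi$ is piecewise affine, nondecreasing in each variable and $1$-Lipschitz in the maximum norm. Moreover, $0\le\psi(a)\le1+a_T$.
\item[(2)] If $1\le l\le T$ and $a_j\le\gamma_j$ for all $j\ge l$, then $\psi(a)=\psi(a_1,\dots,a_l,0,\dots,0)$.
\item[(3)] For each $a$ there is a set $S$ of nodes, at most three on each level, such that $\theta_ja_j\le\psi(a)+1$ for $j\in S$ and
\[
\psi\Big(a+h\sum_{j\in S}\theta_j^{-1}e_j\Big)\ge\psi(a)+h\quad\text{for all small }h>0.
\]
\end{itemize}
\end{Lemma}
\begin{proof}
Induction in \eqref{psi} gives the first sentence of (1) and the bounds $\beta_j\le\psi_j(a)\le\tau_j+a_j$. It remains to check that $\tau_{T+1}\le1$. In case (b) we have $\tau_{j+1}=2\tau_j+3\delta_1$, so $\tau_{T+1}=3\delta_1(2^T-1)<1$. In case (a), the number $H_k:=\tau_{j+1}-\beta_j$ depends only on $k=k(j)$ and satisfies
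\[
H_k=\frac{2H_{k-1}+3\lambda_k\delta_k}{1-\lambda_k},\qquad H_0:=0.
\]
Since $\prod_k(1-\lambda_k)\ge1-\sum_k\lambda_k>1/6$, we get $\tau_{T+1}=H_K\le9\sum_k2^{K-k}\delta_k<1$.

To prove (2), note that $U_j(a)\le\beta_j$ for $j\ge l$. For these $j$, the value $\psi_j(a)$ is therefore the minimum in \eqref{psi}. Unfolding from the root, $\psi(a)$ is the minimum of the numbers $V_j(a)$ with $j\ge l$ and of the numbers $\psi_i(a)$ with $i<l$ whose parent is at least $l$. The latter depend only on $a_1,\dots,a_{l-1}$. For $j>l$ we have
\[
V_l(a)\le\tau_l+\theta_l\gamma_l\le\tau_{l+1}\le V_j(a),
\]
so these $V_j$ can be dropped. The same expression results for $(a_1,\dots,a_l,0,\dots,0)$.

To prove (3), put $\sigma:=\psi(a)$ and $\tau_{T+2}:=\infty$, and choose $l\le T+1$ with $\tau_l\le\sigma<\tau_{l+1}$. The inequality $V_j(a)\ge\tau_{j+1}$ implies $U_j(a)\ge V_j(a)$. Hence
\begin{equation}\label{done}
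j<l\ \text{ and }\ \psi_j(a)\ge\sigma\quad\Longrightarrow\quad U_j(a)\ge\sigma.
\end{equation}
We construct a set $S_0$ of nodes and functions $W_j\in\{U_j,V_j\}$, $j\in S_0$, such that
\begin{equation}\label{cert}
W_j(a)\ge\sigma\ \ (j\in S_0),\qquad
\psi\ge\min\Big\{\tau_{l+1},\ \min_{j\in S_0}W_j\Big\}\ \text{ on }\R^T_+.
\end{equation}
If $l=T+1$, take $S_0=\{T\}$ and $W_T=U_T$. Otherwise walk from the root towards the node $l$, maintaining $\psi_j(a)\ge\sigma$ at the current node $j$.

If $U_j(a)\ge\sigma$, add $j$ to $S_0$ with $W_j=U_j$ and stop, using $\psi_j\ge U_j$. If not, all terms of the minimum in \eqref{psi} are at least $\sigma$ at $a$. We then bound $\psi_j$ from below by that minimum and treat its terms as follows.
\begin{itemize}
\item Each child $i<l$ is added to $S_0$ with $W_i=U_i$, as \eqref{done} permits.
\item Each child $i$ with $i^->l$ satisfies $\psi_i\ge\beta_i\ge\tau_{l+1}$ everywhere.
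\item If $j>l$, then $V_j\ge\tau_{l+1}$ everywhere. Exactly one child remains, namely the one whose subtree contains $l$, and we move to it.
\item If $j=l$, no child remains. We add $j$ to $S_0$ with $W_j=V_j$ and stop.
\end{itemize}
This proves \eqref{cert}. In case (a), $S_0$ consists of the last visited node and of children of visited nodes, so it has at most three nodes on each level. In case (b) it has at most two nodes.

Let $S:=\{j\in S_0\mid\theta_ja_j\le\sigma+1\}$. For $j\in S_0\setminus S$ we have $W_j(a)>\sigma$, because $\gamma_j\le1$. For $j\in S$, raising $a_j$ by $h/\theta_j$ raises $W_j$ by at least $h$. Since $\tau_{l+1}>\sigma$, assertion (3) follows from \eqref{cert}.
\end{proof}

\subsection{Placing the tree in the constraint space}
By the definition of $\delta$, and after padding with zero coordinates, there are a space $Z=Y_{m_0}$ and functionals $f_k,g_k\in Z^*$, $k\le K$, such that
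\begin{equation}\label{flat}
f_k(z)+|g_k(z)|\le\|z\|\ \ (z\in Z),\qquad\|f_k\|\ge1-\delta_k,\qquad\|g_k\|=\eta_k.
\end{equation}
Choose unit vectors $u_k,v_k\in Z$ with $f_k(u_k)\ge1-\delta_k$ and $g_k(v_k)=\eta_k$. By \eqref{flat}, $|g_k(u_k)|\le\delta_k$. Also fix unit vectors $u_0\in E$ and $b\in E^*$ with $b(u_0)=1$.

Let $n\in\N$, let $\Omega:=\{-1,1\}^n$, and let $\Ex$ denote the average over $\omega\in\Omega$. Let $L$ be the space of functions $\Omega\to Z$ with the norm $(\Ex\|\cdot\|^\alpha)^{1/\alpha}$. The constraint space is the $\ell_\alpha$-sum
\[
Y:=E\times E\times L^K,\qquad z=(z',z'',z^1,\dots,z^K).
\]
It is linearly isometric to $Y_m$ with $m=2+K2^nm_0$.

Put $R:=200\kappa^{-4}$, and let $\clip(t)$ be the point of $[-R,R]$ nearest to $t$. For a vector of labels $\pi\in\{0,1,\dots,n\}^T$, with the convention $\omega_0:=0$, define
\[
s(z):=b(z')+\sum_{k=1}^K\lambda_k\,\Ex f_k(z^k),\qquad
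a_j^\pi(z):=\frac{\lambda_k}2\,\Big|\Ex\big[\omega_{\pi_j}\clip\big(g_k(z^k)\big)\big]\Big|\quad(k=k(j)).
\]
Then $\|s\|\le2$, and for $k=k(j)$ we have
\begin{equation}\label{lip}
|a^\pi_j(z)-a^\pi_j(\tilde z)|\le\frac{\lambda_k}2\,\Ex|g_k(z^k-\tilde z^k)|\le\|z-\tilde z\|.
\end{equation}
The hard sets are
\begin{equation}\label{set}
X_\pi:=\big\{z\;\big|\;s(z)\le4+\psi(a^\pi(z))\big\}\ \cup\ \big\{z\;\big|\;|b(z'')|\ge2\big\}.
\end{equation}
Each is a finite union of convex polyhedra and contains $0$. The second set in \eqref{set} keeps every point of $Y$ within distance $2$ of $X_\pi$.

\begin{Lemma}[\bf projections barely move the hidden coordinates]\label{local}
For every $\pi$, every $q\in Y$ and every $y\in\proj_{X_\pi}(q)$,
\[
\Ex|g_k(q^k-y^k)|\le6\delta_k\qquad(k=1,\dots,K).
\]
\end{Lemma}
\begin{proof}
Suppose first that $y$ belongs to the second set in \eqref{set}. Then $y^k=q^k$, since otherwise replacing $y^k$ by $q^k$ would give a closer point of that set.

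Now suppose that $y$ belongs to the first set. Put
\[
\zeta:=q^k-y^k,\qquad\nu:=\|\zeta\|_L\le2,\qquad\ell:=\Ex|g_k(\zeta)|.
\]
Let $\tilde y$ be obtained from $y$ by replacing $y^k$ with $q^k-\nu u_k$. Then $\|q-\tilde y\|=\|q-y\|$ and $\tilde y^k-y^k=\zeta-\nu u_k$. By \eqref{flat} we have $\Ex f_k(\zeta)\le\nu-\ell$, and therefore
\[
s(\tilde y)-s(y)\le\lambda_k\big(\nu-\ell-\nu(1-\delta_k)\big)=\lambda_k(\nu\delta_k-\ell).
\]
Only the coordinates $a_j^\pi$ of level $k$ change. Thus \eqref{lip} and Lemma~\ref{tree}(1) give
\[
\psi(a^\pi(\tilde y))\ge\psi(a^\pi(y))-\frac{\lambda_k}2(\ell+\nu\delta_k).
\]
Consequently,
\[
s(\tilde y)-4-\psi(a^\pi(\tilde y))\le\frac{\lambda_k}2(3\nu\delta_k-\ell).
\]
If $\ell>3\nu\delta_k$, then $\tilde y$ is an interior point of $X_\pi$ that is nearest to $q$ and different from $q$. This is impossible, so $\ell\le3\nu\delta_k\le6\delta_k$.
\end{proof}

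Write $\pi^l:=(\pi_1,\dots,\pi_l,0,\dots,0)$.

\begin{Lemma}[\bf one new label per round]\label{chain}
If $a_j^\pi(q)<\gamma_j/2$ for all $j\ge l$, then the oracles of $X_\pi$ and $X_{\pi^l}$ give the same answer at $q$.
\end{Lemma}
\begin{proof}
Let $y$ be a nearest point to $q$ in either set. Lemma~\ref{local} applies to both sets, so \eqref{lip} yields
\[
a_j^\pi(y)<\gamma_j/2+3\lambda_{k(j)}\delta_{k(j)}\le\gamma_j\qquad(j\ge l).
\]
By Lemma~\ref{tree}(2), the two sets coincide near $y$. Thus every nearest point in one set belongs to the other. The two distances are therefore equal, and so are the sets of nearest points and the germs of $X_\pi$ and $X_{\pi^l}$ at those points. The hypothesis is an open condition on $q$, so the germs of the projection mappings agree as well.
\end{proof}

Next we define the known data. For $x=(t,\xi)\in\R\times(\R^n)^K$ put
\[
\varphi_0(x):=(t-13)^2+|\xi|^2,\qquad
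Ax:=(tu_0,0,z^1,\dots,z^K),\qquad z^k(\omega):=\frac{\lambda_k}\kappa\la\omega,\xi^k\ra v_k.
\]
Khintchine's inequality $(\Ex|\la\omega,\xi^k\ra|^\alpha)^{1/\alpha}\le\sqrt\alpha\,|\xi^k|$ gives $\|A\|\le2\sqrt\alpha/\kappa$. Since $4\lambda_k^{-3}=\lambda_k\eta_k/\kappa\le1/\kappa$, we also have
\begin{equation}\label{Aprop}
s(Ax)=t,\qquad g_k\big((Ax)^k\big)=4\lambda_k^{-3}\la\omega,\xi^k\ra,\qquad
\Big(\Ex\,g_k\big((Ax)^k\big)^2\Big)^{1/2}\le\frac{|\xi|}\kappa.
\end{equation}

\begin{Lemma}[\bf descent is possible until the root coordinate is large]\label{desc}
Let the labels $\pi_j$ be distinct and nonzero. Suppose that $a_T^\pi(Ax)\le1$, $y\in X_\pi$ and $\|y-Ax\|\le1$. Then there is $w\ne0$ with
\[
Aw\in T_{X_\pi}(y)\quad\text{and}\quad\la\nabla\varphi_0(x),w\ra\le-|w|.
\]
\end{Lemma}
\begin{proof}
Write $a=a^\pi$ and $\sigma:=\psi(a(y))$. We have $a_T(y)\le2$, so $0\le\sigma\le3$. Since $|b(y'')|\le1$, the point $y$ lies in the first set in \eqref{set}, that is, $s(y)\le4+\sigma$. As $|s(y)-t|\le2$, it follows that $t\le9$.

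If $s(y)<4+\sigma$, then $y$ is an interior point and $w=(1,0)$ works. We may thus assume that $s(y)=4+\sigma$, which gives $t\ge2$.

Suppose first that $|\xi|\ge14/\kappa$, and take $w:=(-1/\kappa,-\xi/|\xi|)$. In the direction $Aw$, the function $s$ decreases at rate $1/\kappa$. By \eqref{lip} and \eqref{Aprop}, each $a_j$ changes at rate at most $1/\kappa$. Hence $y+hAw\in X_\pi$ for all $h\ge0$. Moreover,
\[
\la\nabla\varphi_0(x),w\ra=2(13-t)/\kappa-2|\xi|\le-6/\kappa\le-|w|.
\]

Suppose now that $|\xi|<14/\kappa$. Let $S$ be given by Lemma~\ref{tree}(3) at $a(y)$. For $j\in S$ and $k=k(j)$, put $\dot\xi^k_{\pi_j}:=\pm\lambda_k$, with the sign of $\Ex[\omega_{\pi_j}\clip(g_k(y^k))]$, or with either sign if this number is $0$. Set all other entries of $\dot\xi$ to zero. Then $|\dot\xi|^2\le3\sum_k\lambda_k^2<1$. We take $w:=(1,\dot\xi)$ and write $\dot y:=Aw$.

To show that $\dot y$ is tangent, let $\Omega_k:=\{\omega\mid|g_k(y^k(\omega))|\ge R\}$. By \eqref{Aprop},
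$\Ex|g_k(y^k)|\le14\kappa^{-2}+1$, so $\Omega_k$ has probability at most $\kappa^2$. Since $\Omega$ is finite, for small $h>0$ the function
\[
\clip\big(g_k(y^k+h\dot y^k)\big)-\clip\big(g_k(y^k)\big)-h\,g_k(\dot y^k)
\]
vanishes outside $\Omega_k$. On $\Omega_k$ its absolute value is at most $h|g_k(\dot y^k)|$. By the Cauchy--Schwarz inequality and \eqref{Aprop}, its mean absolute value is at most $h$. The functions $\omega_{\pi_j}$ are orthonormal, so \eqref{Aprop} gives
\[
a_j(y+h\dot y)\ge
\begin{cases}a_j(y)+2h/\theta_j-h,&j\in S,\\ a_j(y)-h,&j\notin S.\end{cases}
\]
By Lemma~\ref{tree}(1) and (3), $\psi(a(y+h\dot y))\ge\sigma+2h-h$ for small $h$. Since $s(y+h\dot y)=s(y)+h$, we conclude that $y+h\dot y\in X_\pi$.

It remains to estimate $\la\xi,\dot\xi\ra$. The inequality $|c-\clip(c)|\le c^2/R$ and \eqref{Aprop} show that clipping changes $g_k((Ax)^k)$ by at most $196\kappa^{-4}/R\le1$ in mean. For $j\in S$ and $k=k(j)$, it follows that
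\[
2\lambda_k^{-2}|\xi^k_{\pi_j}|\le a_j(Ax)+1\le a_j(y)+2\le\frac{\sigma+1}{\lambda_k}+2\le\frac5{\lambda_k}.
\]
Hence $\la\xi,\dot\xi\ra\le\frac52\cdot3\sum_k\lambda_k^2\le\frac52$, and
\[
\la\nabla\varphi_0(x),w\ra\le2(9-13)+5=-3\le-|w|.\qedhere
\]
\end{proof}

\begin{Remark}[\bf comments on the construction]
Lemma~\ref{tree}(2) is a robust zero-chain property in the spirit of \cite{CDHS}. The clipping and the term $|\xi|^2$ adapt the way that paper handles unbounded queries. Overriding a function by a steeper piece in a hidden direction is reminiscent of the construction in \cite{KS}. The modulus of the norm enters through \eqref{flat} and Lemma~\ref{local}. Each level of the tree has its own block of coordinates, so the large slopes $\eta_k$ of the high levels do not lengthen the projection step on the low levels. This is what removes the logarithmic loss for doubling moduli.
\end{Remark}

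\section{Complexity of approximate stationary solutions}\label{sec4}

\begin{Theorem}[\bf lower bound for randomized and parallel algorithms]\label{lower}
There is a constant $C\ge1$, depending only on $\alpha$, with the following property. Let $r\in\{2,3\}$, $0<\eps\le1/20$ and $B\in\N$, and let $T$ be $\kappa$-admissible for $\kappa:=C\eps^r/64$. For every randomized algorithm of width $B$ with at most $T-1$ rounds, there is a problem in $\cP_r$ on which its output is weakly $\eps$-stationary with probability less than $1/2$. In this problem $\varphi$ is a strongly convex quadratic function, $X$ is a finite union of convex polyhedra, and $F$ is linear if $r=2$. In particular, $N_r(\eps)\ge T$.
\end{Theorem}
\begin{proof}
Fix a smooth function $\chi:\R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Let
\[
P_2(x):=x,\qquad P_3(x):=\chi(|x|^2)\,x.
\]
Then $\nabla P_3(0)=0$. In every dimension, $\nabla P_3$ is Lipschitz with the constant $c_\chi:=6\|\chi'\|_\infty+4\|\chi''\|_\infty\ge1$, the norms being taken on $[0,1]$. Put $C:=128\cdot170^2\sqrt\alpha\,c_\chi$, so that $\|A\|\le(170^2c_\chi\eps^r)^{-1}$. Consider the problems with $x_0:=0$ and
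\[
\varphi(x):=\frac{\varphi_0(170\eps x)}{169},\qquad F(x):=\eps AP_r(170\eps x),\qquad X:=\eps X_\pi.
\]
Only $X$ depends on $\pi$.

These problems belong to $\cP_r$. Indeed, $F(0)=0\in X$, $\varphi(0)=1$ and $\inf\varphi=0$, and the Hessian of $\varphi$ has norm $2(170\eps)^2/169\le1$. If $r=2$, then $F$ is linear with norm $170\eps^2\|A\|\le1$. If $r=3$, then $\nabla F(0)=0$, and $\nabla F$ has Lipschitz constant at most $170^2\eps^3c_\chi\|A\|\le1$.

We claim that, for distinct nonzero labels,
\begin{equation}\label{nonstat}
a_T^\pi(F(x)/\eps)\le1\quad\Longrightarrow\quad x\text{ is not weakly $\eps$-stationary}.
\end{equation}
Put $\tilde x:=170\eps x$, and let $\eps y$ be any point of $X$ within distance $\eps$ of $F(x)$. If $r=2$ or $|\tilde x|>1$, then $P_r$ is the identity near $\tilde x$. Lemma~\ref{desc} then gives $w\ne0$ with
\[
\nabla F(x)w\in T_X(\eps y),\qquad\la\nabla\varphi(x),w\ra\le-\tfrac{170}{169}\,\eps|w|.
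\]
If $r=3$ and $|\tilde x|\le1$, then $s(y)\le1+2<4$. Hence $y$ is an interior point of $X_\pi$, and $w=(1,0)$ has the same two properties. This proves \eqref{nonstat}.

Now draw $\pi_1,\dots,\pi_T$ independently and uniformly from $\{1,\dots,n\}$. By averaging, it suffices to find $n$ for which every deterministic algorithm with $T-1$ rounds of width $B$ succeeds with probability at most $1/3$ over $\pi$. We extend the algorithm arbitrarily to histories that no problem produces.

Simulate a run in which round $l$ is answered by the oracle of $\eps X_{\pi^l}$. For $l<T$, let $\mathcal Q_l$ be the set of points submitted in round $l$, divided by $\eps$. Let $\mathcal Q_T:=\{F(\hat x)/\eps\}$, where $\hat x$ is the output. Then $\mathcal Q_l$ depends only on $\pi_1,\dots,\pi_{l-1}$.

For every $q\in Y$ and every $k$, Bessel's inequality gives
\[
\sum_{i=1}^n\Big(\Ex\big[\omega_i\clip(g_k(q^k))\big]\Big)^2\le R^2.
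\]
Thus, for fixed $q$ and $j$, at most $R^2/\gamma_j^2$ values of $\pi_j$ give $a_j^\pi(q)\ge\gamma_j/2$. Put $\gamma:=\min_j\gamma_j>0$. By independence and the union bound, outside an event of probability at most $T^2(1+BR^2/\gamma^2)/n$ the labels are distinct and
\begin{equation}\label{good}
a_j^\pi(q)<\gamma_j/2\qquad\text{for all }l\le j\le T\text{ and }q\in\mathcal Q_l.
\end{equation}
None of $T,B,R,\gamma$ depends on $n$, so we can choose $n$ to make this probability at most $1/3$.

Outside that event, Lemma~\ref{chain} shows that every simulated answer is the true answer for $X$. The true run therefore coincides with the simulation and outputs $\hat x$. By \eqref{good} with $l=j=T$ and by \eqref{nonstat}, the point $\hat x$ is not weakly $\eps$-stationary. The bound on $N_r(\eps)$ follows from Remark~\ref{weak}.
\end{proof}

\subsection{Optimality of the subderivative method}
We apply the subderivative method of \cite[Section~4.1]{M} to the function $\Phi$ in \eqref{pen}, with $\rho=\eps^{-2}$ and the distance taken in the norm \eqref{norm}. At $x_k$, the method picks a minimizer $w_k$ of $\dd\Phi(x_k)$ over the Euclidean unit ball, by a fixed rule. It stops if $\dd\Phi(x_k)(w_k)\ge-\eps$, and otherwise sets $x_{k+1}:=x_k+t_kw_k$. The Armijo rule with parameter $\mu\in(0,1)$ takes for $t_k$ the first number $t$ among $1,\mu,\mu^2,\dots$ that satisfies
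\begin{equation}\label{armijo}
\Phi(x_k+tw_k)-\Phi(x_k)<\frac t2\,\dd\Phi(x_k)(w_k).
\end{equation}

\begin{Theorem}[\bf rate of the subderivative method in a smooth norm]\label{upper}
In the smooth case, let $r\in\{2,3\}$, $0<\eps\le1$ and $\eta:=\eps^r/208$. On every problem in $\cP_r$, the method with the constant step $\bar t:=26\delta(\eta)/\eps$ stops at an $\eps$-stationary point after at most $1/(13\delta(\eta))$ steps. With the Armijo rule, it does so after at most $1/(13\mu\delta(\eta))$ steps.
\end{Theorem}
\begin{proof}
By \cite[Theorem~2.12]{M} and the chain rule, or by Danskin's theorem, $\Phi$ is semi-differentiable and
\begin{equation}\label{dPhi}
\dd\Phi(x)(w)=\dd\varphi(x)(w)+\eps^{-2}\min_{y\in\proj_X(F(x))}\nabla Q(F(x)-y)\,\nabla F(x)w.
\end{equation}
Put $G:=4\eps^{2-r}$. Then $\eta=\eps^2/(52G)$ and $G\bar t/\eps=\delta(\eta)/(2\eta)$. Lemma~\ref{mod}(2) gives $\bar t\le\eps^2/6$.

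Suppose that all steps before the $k$th satisfy \eqref{armijo}. Each of them decreases $\Phi$ by at least $\eps/2$ times its length. Since $\Phi(x_0)=\varphi(x_0)\le\inf\varphi+1$, we obtain
\[
\dist(F(x_k);X)\le\eps,\qquad|x_k-x_0|\le2/\eps.
\]
In both classes, it follows that $\|\nabla F\|\le G$ on the unit ball around $x_k$.

Assume that the method does not stop at $x_k$, so that $|w_k|=1$. Let $y$ attain the minimum in \eqref{dPhi} for $x_k$ and $w_k$. For $0<t\le\bar t$ put
\[
z:=\frac{F(x_k)-y}\eps,\qquad h:=\frac{F(x_k+tw_k)-F(x_k)}\eps.
\]
Then $\|z\|\le1$, $\|\nabla Q(z)\|\le2$, and
\[
\|h\|\le\frac{Gt}\eps\le\frac{\delta(\eta)}{2\eta},\qquad
\Big\|h-\frac t\eps\nabla F(x_k)w_k\Big\|\le\frac{t^2}{2\eps}.
\]
We have $\Phi(x_k+tw_k)\le\varphi(x_k+tw_k)+Q(z+h)$. Hence (A2) and Lemma~\ref{sq} give
\[
\Phi(x_k+tw_k)-\Phi(x_k)\le t\,\dd\Phi(x_k)(w_k)+\frac{t^2}2+\frac{t^2}\eps+\frac{13\eta Gt}\eps
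\le t\,\dd\Phi(x_k)(w_k)+\frac{\eps t}2.
\]
Since $\dd\Phi(x_k)(w_k)<-\eps$, inequality \eqref{armijo} holds for all $t\in(0,\bar t\,]$. This completes the induction.

Each constant step thus decreases $\Phi$ by at least $\eps\bar t/2=13\delta(\eta)$. Each Armijo step has length at least $\mu\bar t$ and decreases $\Phi$ by at least $13\mu\delta(\eta)$. The total decrease is at most $1$, which gives both bounds. At the last iterate $x$, the stopping test is the inequality in Definition~\ref{stat} with the multiplier $2\eps^{-2}\dist(F(x);X)$.
\end{proof}

\begin{Theorem}[\bf projection complexity and the dual modulus]\label{main}
Let $E\ne\{0\}$ be a finite-dimensional normed space, $1\le\alpha<\infty$ and $r\in\{2,3\}$. Let $C$ be the constant of Theorem~\ref{lower}. The following assertions hold.
\begin{itemize}
\item[(1)] If $\alpha=1$ or $E$ is not Fr\'echet smooth, then $N_r(\eps)=\infty$ for all small $\eps$.
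\item[(2)] In the smooth case, for $0<\eps\le1/20$ the number $N:=N_r(\eps)$ satisfies
\[
\frac1{18\,\delta\big(C\eps^r\log_2^8(2N+2)\big)}-1\ \le\ N\ \le\ \frac1{13\,\delta(\eps^r/208)}+1,
\]
and also $N\ge\log_2\big(1/(6\delta(C\eps^r))\big)$.
\item[(3)] In the smooth case, if $\delta$ is doubling, then $N_r(\eps)\asymp1/\delta(\eps^r)$ as $\eps\downarrow0$. The worst-case number of steps of the subderivative method on $\cP_r$ has the same order, for either step rule. The constants depend only on $E$ and $\alpha$, and on $\mu$ for the Armijo rule.
\item[(4)] There is $c>0$, depending only on $\alpha$, such that $N_r(\eps)\ge c\,\eps^{-2r}$ for all small $\eps$.
\end{itemize}
\end{Theorem}
\begin{proof}
Throughout, admissibility refers to $\kappa=C\eps^r/64$, so that $\eta_k=C\eps^rk^8$. In the situation of (1), Lemma~\ref{mod}(3) gives $\delta(C\eps^r)=0$ for small $\eps$. Every $T$ then satisfies Definition~\ref{adm}(b), and Theorem~\ref{lower} applies.

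The upper bound in (2) follows from Theorem~\ref{upper}, since the method with constant steps makes one oracle call per iterate. By Theorem~\ref{lower}, no $T>N$ is admissible. The failure of (b) for $T=N+1$ gives the logarithmic bound. For $K:=\lfloor\log_2(2N+2)\rfloor$ we have $2^K-1>N$. The failure of (a) then gives
\[
1\le9\cdot2^K\delta(C\eps^rK^8)\le18(N+1)\,\delta\big(C\eps^r\log_2^8(2N+2)\big).
\]

To prove (3), note that doubling implies $\delta(t\eta)\le Dt^{\log_2D}\delta(\eta)$ for $t\ge1$. Hence there is $C_1$, independent of $\eps$, such that
\[
\sum_{k=1}^\infty2^{-k}\delta(C\eps^rk^8)\le C_1\delta(\eps^r).
\]
The length $2^K-1$ is therefore admissible whenever $9C_12^K\delta(\eps^r)<1$. For small $\eps$, the largest such $K$ gives an admissible $T\ge1/(18C_1\delta(\eps^r))-1$. Theorem~\ref{lower} yields the lower bound, and (2) together with doubling yields the upper bound.

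The same bounds apply to the number of steps of the subderivative method. For constant steps this is immediate. For the Armijo rule, all trial points of one step can be submitted in a single round of width $1+\lceil\log\bar t/\log\mu\rceil$. This width does not depend on the problem, so Theorem~\ref{lower} applies again.

Finally, (4) is proved like the lower bound in (3), using $\delta(C\eps^rk^8)\le C^2\eps^{2r}k^{16}$ from Lemma~\ref{mod}(2) in place of doubling.
\end{proof}

\begin{Example}[\bf $\ell_\alpha$ penalties]
Let $E=\R$ and $1<\alpha<\infty$. The dual norm is the $\ell_\beta$ norm with $\beta=\alpha/(\alpha-1)$, whose modulus satisfies $\delta(\eta)\asymp\eta^{\max\{2,\beta\}}$ on $(0,1]$; see \cite{Han}. Theorem~\ref{main}(3) gives
\[
N_r(\eps)\asymp\eps^{-r\max\{2,\ \alpha/(\alpha-1)\}}.
\]
For $\alpha=1$, Theorem~\ref{main}(1) applies. This proves the table in the introduction.
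\end{Example}

\begin{Example}[\bf nearly Euclidean smooth norms with arbitrarily large complexity]\label{slow}
Let $\alpha=2$ and $\vartheta>0$, and let $\Lambda:(0,1]\to[1,\infty)$ be any nonincreasing function. There is a Fr\'echet smooth norm on $E=\R^2$, within a factor $1+\vartheta$ of the Euclidean norm, such that $N_3(\eps)\ge N_2(\eps)\ge\Lambda(\eps)$ for all small $\eps$.
\end{Example}
\begin{proof}
Choose $t_0\in(0,1)$ and $0<c\le t_0/6$ with $t_0-c\ge1/(1+\vartheta)$. The function
\[
M(\eta):=c\int_0^\eta t\,2^{-\Lambda(t)}\,dt\qquad(0\le\eta\le1)
\]
is increasing and strictly convex, and $M(\eta)\le c\,2^{-\Lambda(\eta)}$ for $\eta>0$. Let the unit ball of $E^*$ be
\[
\big\{(t_1,t_2)\;\big|\;t_1^2+t_2^2\le1,\ \ |t_1|+M(|t_2|)\le t_0\big\}.
\]
This set is symmetric and strictly convex, and it contains the disc of radius $t_0-c$. Hence $E$ is smooth and its norm is within the required factor of the Euclidean norm.

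For small $\eta$, the pair $f=(t_0-M(\eta),0)$, $g=(0,\eta)$ shows that $\delta(\eta)\le M(\eta)/t_0\le2^{-\Lambda(\eta)}/6$. Since $C\eps^2\le\eps$ for small $\eps$, the logarithmic bound in Theorem~\ref{main}(2) gives $N_2(\eps)\ge\Lambda(\eps)$.
\end{proof}

\begin{Remark}[\bf comments on Theorem \ref{main}]
In Example~\ref{slow}, the norm of $Y_m$ is within a factor $1+\vartheta$ of the Euclidean norm for every $m$. The problem classes and weak stationarity therefore change only by this factor, and the extra cost comes from the projections. Among the norms \eqref{norm}, the Fr\'echet smoothness assumed in \cite[Theorem~2.12]{M} is exactly what a dimension-free bound requires, but by itself it guarantees no rate. By assertion (4), none of these norms gives a better order than the Euclidean norm.

The results have three limitations. First, the hard problems depend on $\eps$ and have large dimension, so we make no claim about one fixed problem as $\eps\downarrow0$. Second, their constraint sets are nonconvex and known only through the oracle. The lower bounds do not apply when $X$ is an explicitly given set such as an orthant. Third, for moduli that are not doubling, the bounds in assertion (2) need not match, and we have not determined the exact order.
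\end{Remark}

\end{document}
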